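# The Long-Run Error Rate of Weighted Max-Rank when Only the Dependence Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperrectangular conformal prediction regions require a multiplicity correction across the $m$ outputs. Bonferroni correction remains valid whenever the scores of each output are exchangeable on their own. The dependence-aware correction `WMax-Rank` usually gives smaller regions, but it learns the dependence from a sliding calibration window. We ask how often it misses, averaged over time, when each output is exchangeable and only the dependence changes. At significance level $\epsilon$, Boole's inequality allows an error rate of $m\epsilon$, and a single step can attain it. We determine the worst-case time average for large windows, with constants that are sharp for large $m$ and small $\epsilon$. With constant weights, it is $\epsilon\sqrt m/2$ under arbitrary changes, $\epsilon\ln m$ under Gaussian copulas with arbitrarily varying correlations, and $\epsilon r\ln(m/r^2)$ under $r$ changepoints per window, where $1\le r\ll\sqrt m$. A fixed decaying weight profile improves only the constants. We also give a guarded variant that keeps the finite-sample guarantee of `WMax-Rank`, agrees with it asymptotically under Gaussian copulas, and has the logarithmic rate under all changes of dependence.

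**Keywords:** Conformal prediction; multi-target regression; non-exchangeability; copulas; long-run coverage.

## 1. Introduction

A hyperrectangular prediction region reports one interval per output and must control the probability that any interval fails. Bonferroni correction does so without looking at the dependence between the outputs. `Max-Rank` (Timans et al., 2025) estimates this dependence from the calibration set and shortens the intervals when they tend to fail together. For time series, both corrections have been combined with the reweighting of Barber et al. (2023), giving `nmtCP` (Schlembach et al., 2025) and `WMax-Rank` (Schlembach et al., 2026).

Schlembach et al. (2026) bound the coverage gap of both methods by total variation distances. They note that a change in dependence alone leaves the bound for `nmtCP` untouched but can raise the bound for `WMax-Rank`. They do not quantify the resulting loss.

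For one step the answer is simple. If the scores are comonotone throughout the window and their upper tails are disjoint at the test instance, the error probability approaches $m\epsilon$. This cannot happen at every step, because the misses enter the window and enlarge the later regions. We ask *what error rate changes of dependence alone can sustain indefinitely*. To our knowledge, no bound below $m\epsilon$ was available. Our contributions are as follows.

- We prove that the worst-case long-run error rate has order $\epsilon\sqrt m$, and we find its leading constant for every fixed weight profile.
- We prove a sharp logarithmic law for a class of copulas containing all Gaussian ones.
- We find the sharp dependence on the frequency of changepoints.
- We introduce a guarded variant of `WMax-Rank` that obeys the logarithmic law for arbitrary dependence.

Section 2 fixes the setting and reviews earlier work. Section 3 states the three laws, and Section 4 presents the guarded method. Sections 5 and 6 discuss the results and conclude. The appendices contain the complete proofs.

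## 2. Background

### 2.1. Weighted Max-Rank with a Sliding Window

Let $\mathbf B^{(i)}=(B^{(i)}_1,\dots,B^{(i)}_m)$, $i\ge1$, be the dimension-wise nonconformity scores, with $m\ge2$, and let $\epsilon\in(0,1)$. At step $i>n$, the calibration set consists of the instances $i-n,\dots,i-1$.

A *weight profile* is a continuous, non-increasing function $\phi$ on $[0,1]$ that is positive on $[0,1)$ and has integral one. The instance at lag $h=0,\dots,n$ receives the weight $\tilde w_h=\phi(h/n)/\sum_{l=0}^n\phi(l/n)$. Up to a shift by one lag, this covers the three weight functions used by Schlembach et al. (2026). Constant weights have $\phi(0)=1$, linear weights have $\phi(0)=2$, and exponential weights $e^{-\lambda h/n}$ have $\phi(0)=\lambda/(1-e^{-\lambda})$.

For $s=i-n,\dots,i$, define
$$\hat V_s=1-\frac1n\max_j\big|\{l\in\{i-n,\dots,i-1\}:B_j^{(l)}\le B_j^{(s)}\}\big|.$$
This is the maximum rank of instance $s$, rescaled so that small values are extreme. `WMax-Rank` computes the weighted $(1-\epsilon)$-quantile $q$ of the calibration maximum ranks, with the mass $\tilde w_0$ at $+\infty$. Its region contains the labels whose rescaled maximum rank is at least $\hat v=1-q/n$. It therefore *misses* at step $i$ exactly when
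$$\tilde w_0+\sum_{h=1}^n\tilde w_h\mathbf 1\{\hat V_{i-h}\le\hat V_i\}\le\epsilon.\tag{1}$$

### 2.2. Changes in Dependence

Let $\mathcal M$ be the class of laws under which, for each $j$, the sequence $(B_j^{(i)})_{i\ge1}$ is exchangeable and almost surely has no ties. The $m$ sequences may be coupled arbitrarily, also across different times. On $\mathcal M$, `nmtCP` misses with probability at most $\epsilon$ at every step (Schlembach et al., 2026, Theorem 1(i)).

By de Finetti's theorem, each dimension has a random continuous distribution function $F_j$ such that the variables $U_j^{(i)}=1-F_j(B_j^{(i)})$, $i\ge1$, are independent and uniform. We call $V_i=\min_jU_j^{(i)}$ the *level* of instance $i$. It is the population version of $\hat V_i$, and the minimum p-value of Westfall and Young (1993). We consider two subclasses of $\mathcal M$.

- In $\mathcal M_{\rm con}$, the conditional distribution function of $V_i$ given $\mathbf U^{(1)},\dots,\mathbf U^{(i-1)}$ is concave on $[0,1]$ for every $i$. This holds whenever the conditional law of $\mathbf U^{(i)}$ is a Gaussian copula, whose correlation matrix may depend on time and on the past (Lemma 8).
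- In $\mathcal M_r$, with $r\ge1$, the vectors $\mathbf U^{(i)}$ are independent, and their law changes only at changepoints that are at least $\lfloor n/r\rfloor$ steps apart.

The *worst-case long-run error rate* over a class $\mathcal C$ is
$$\mathrm{Err}(\mathcal C)=\limsup_{n\to\infty}\ \sup_{\mathsf P\in\mathcal C}\ \limsup_{N\to\infty}\frac1N\sum_{i=n+1}^{n+N}\mathsf P(\text{miss at step }i).$$

### 2.3. Coverage under Non-exchangeability

Earlier results fall into three groups.

- *Bounds for small departures from exchangeability* use total variation distances (Barber et al., 2023), switch and mixing coefficients (Barber and Pananjady, 2025), or smooth drift (Halkiewicz, 2026). In our setting, the joint law may change substantially within one window.
- *Adaptive methods* alter the procedure. Gibbs and Candès (2021) enforce long-run coverage through feedback on past errors, and Gui et al. (2026) study the cost of enforcing it. Liang et al. (2026) obtain minimax regret under changepoints and drift. We analyse the reweighted quantile without feedback.
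- *Smoothed online learning* assumes densities that are bounded relative to a fixed measure (Haghtalab et al., 2021). The level has density at most $m$, so this literature is the closest in technique. Block et al. (2024) show that empirical risk minimisation then has cumulative error of the order of the square root of the horizon, up to logarithms. The slowly moving support in our first lower bound follows the idea of their construction. Their results concern an expanding sample and do not give the rates below.

## 3. Long-Run Error Rate of Weighted Max-Rank

In the theorem statements, $\phi$ is fixed and $o(1)$ refers to $m\to\infty$ unless stated otherwise. In all upper bounds it is uniform in $\epsilon$.

### 3.1. Arbitrary Dependence

**Theorem 1** *For every $\epsilon$,*
$$\mathrm{Err}(\mathcal M)\le\Big(\frac12+o(1)\Big)\,\epsilon\sqrt{\frac m{\phi(0)}}.$$
*For every profile and every $m$ with $\epsilon(1+\sqrt m)\le1$,*
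$$\mathrm{Err}(\mathcal M)\ge\epsilon\Big(\frac12\sqrt{\frac m{\phi(0)}}-1\Big),$$
*and independent instances suffice for this lower bound. With constant weights, $\mathrm{Err}(\mathcal M)\le\epsilon\sqrt{2m}$ for all $m$.*

**Proof** *(Sketch.)* Regard the misses as points in the plane of time and level. Their density is at most $m$, and by (1) each has few recent points below it. An energy inequality then bounds the number of misses in a rectangle by a multiple of the square root of its area. Frequent misses push the threshold down, and it can recover only after almost a whole window with few misses. Balancing descent against recovery gives the factor $1/2$. A thin band of levels that descends along $\epsilon(1-\sqrt t)$ attains the bound. See Appendices B.1 and C.1. ■

### 3.2. Gaussian Copulas

**Theorem 2** *For every $\epsilon$,*
$$\mathrm{Err}(\mathcal M_{\rm con})\le(1+o(1))\frac{\epsilon\ln m}{\phi(0)}.$$
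*If $\epsilon\ln m\to0$, equality holds and is attained by independent instances with Gaussian copulas. With constant weights, $\mathrm{Err}(\mathcal M_{\rm con})\le\epsilon(1+\ln m)$ for all $m$.*

Concavity prevents mass from being placed just below the threshold without also being placed at all smaller levels. As a result, the misses at level $\epsilon u$ have density at most of order $\min\{m,1/u\}$. The proof is in Appendices B.2 and C.2.

### 3.3. Changepoints

**Theorem 3** *As $m/r^2\to\infty$, uniformly in $r\ge1$,*
$$\mathrm{Err}(\mathcal M_r)\le(1+o(1))\frac{\epsilon r}{\phi(0)}\ln\frac m{r^2},$$
*with equality if $m\epsilon\le1$.*

Thus, an isolated changepoint can cost about $\epsilon n\ln(m)/\phi(0)$ misses. Frequent changepoints cost less each, because they share both the time and the range of levels. The expression in Theorem 3 reaches the order $\epsilon\sqrt m$ when $r$ is of order $\sqrt m$. The proof is in Appendices B.3 and C.3.

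## 4. Guarded Weighted Max-Rank

The gap between Theorems 1 and 2 comes from calibration levels that accumulate in a narrow band. This is visible in the calibration set, so it can be prevented without recording past errors.

### 4.1. Implementation of Guarded Weighted Max-Rank

Fix $\delta\in(0,1]$. Let $K=\lceil\ln m/\ln(1+\delta)\rceil$ and $v_k=\epsilon(1+\delta)^{-k}$ for $k=0,\dots,K$.

> **Algorithm 1: Guarded `WMax-Rank`**
>
> 1. Compute $\hat V_{i-1},\dots,\hat V_{i-n}$ and the threshold $\hat v$ of `WMax-Rank`.
> 2. For $k=1,\dots,K$, call band $k$ *crowded* if $\sum_{h=1}^n\tilde w_h\mathbf 1\{v_k\le\hat V_{i-h}<v_{k-1}\}>\delta\epsilon$.
> 3. Let $\hat v_{\rm G}$ be the minimum of $\hat v$ and all $v_k$ for which band $k$ is crowded.
> 4. Return the labels whose rescaled maximum rank is at least $\hat v_{\rm G}$.

The output is again a hyperrectangle with a common rank threshold. The guard adds $O(n+K)$ operations.

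### 4.2. Error Rate of Guarded Weighted Max-Rank

Let $\mathrm{Err}_{\rm G}$ denote the worst-case long-run error rate of Algorithm 1.

**Theorem 4** *Algorithm 1 has the following properties.*

*(i) Its region contains that of `WMax-Rank`. It therefore inherits every finite-sample coverage guarantee of `WMax-Rank`.*

*(ii) As $n\to\infty$, $\hat v-\hat v_{\rm G}\to0$ in probability, uniformly over $\mathcal M_{\rm con}$ and over the step $i$.*

*(iii) For every $\epsilon$,*
$$\mathrm{Err}_{\rm G}(\mathcal M)\le(1+\delta+o(1))\frac{\epsilon\ln m}{\phi(0)}.$$
*With constant weights, $\mathrm{Err}_{\rm G}(\mathcal M)\le(1+\delta)\,\epsilon\,(1+\ln m)$ for all $m$.*

The proof is in Appendix D. When $\epsilon\ln m\to0$, no threshold rule with property (ii) can improve (iii) by more than the factor $1+\delta$. Indeed, in the example behind Theorem 2, the test level is independent of the past and has density at most $m$. Any such rule thus has the same limiting error rate there as `WMax-Rank`.

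## 5. Discussion

Positive correlation is the regime in which `WMax-Rank` gains most over Bonferroni correction, but it does not protect coverage. Take $m=100$, $\epsilon=0.05$ and constant weights. Theorem 1 gives independent instances with fixed marginals on which the limiting long-run error rate is at least $0.2$. In this example, every pairwise Spearman correlation exceeds $0.8$ at every step (Remark 9), and `nmtCP` is valid throughout.

At leading order, the weights matter only through $\phi(0)$, the ratio of the largest weight to the average weight. Moving from constant to linear weights gains a factor $\sqrt2$ in Theorem 1 and a factor $2$ in Theorems 2 and 3. The lower bound of Theorem 1 also holds for profiles that depend on $m$. For small $\epsilon$, an error rate of $O(\epsilon)$ therefore requires $\phi(0)$ to be at least of order $m$.

The results have limitations. They describe the limit of large windows with untied scores, and we report no experiments. The square-root law is attained by singular copulas that change quickly, so Theorems 2 and 3 are likely the better guide for typical data. Finally, our upper bound for the guarded method falls below the lower bound of Theorem 1 only when $m$ is in the hundreds.

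## 6. Conclusion

We have determined the long-run price that `WMax-Rank` pays for learning the dependence between outputs when only that dependence changes. The error rate can be inflated by a factor of order $\sqrt m$ in general and of order $\ln m$ under Gaussian copulas. A guard computed from the calibration set reduces the first factor to the second, at no asymptotic cost in the Gaussian case. The exact worst case for small $m$ and sharp corrections for finite windows remain open.

## Appendix A. The Large-Window Limit

We measure time in units of $n$ steps and levels in units of $\epsilon$. A *schedule* is a measurable function $g(t,u)$, $u\in[0,1]$, with
$$0\le g\le m,\qquad G(t,u):=\int_0^ug(t,v)\,dv\ge u.$$
Its *load* and *threshold* are
$$L(t,u)=\int_0^1\phi(x)G(t-x,u)\,dx,\qquad u(t)=\max\{u\in[0,1]:L(t,u)\le1\}.$$
The load is jointly continuous and non-decreasing in $u$.

**Lemma 5** *Let $\mathcal C$ be $\mathcal M$, $\mathcal M_{\rm con}$ or $\mathcal M_r$. For every integer $T\ge1$ there is a schedule on $[-1,T]$ with*
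$$\mathrm{Err}(\mathcal C)\le\frac\epsilon T\int_0^T\!\!\int_0^1a(t,u)\,du\,dt,\qquad a(t,u)=g(t,u)\mathbf 1\{u\le u(t)\}.\tag{2}$$
*For $\mathcal M_{\rm con}$, every $G(t,\cdot)$ is concave. For $\mathcal M_r$, $g$ is constant in $t$ between changepoints that are at least $1/r$ apart.*

**Proof** *Step 1: choosing a block.* By averaging, along a sequence $n\to\infty$ there are laws in $\mathcal C$ and blocks of steps $i_0+1,\dots,i_0+Tn$ with at least $Tn(\mathrm{Err}(\mathcal C)-o(1))$ expected misses. For $i_0-n<i\le i_0+Tn$, put $t_i=(i-i_0)/n$ and
$$\nu_{n,j}=\frac1n\sum_i\delta_{(t_i,U_j^{(i)})},\qquad\nu_n=\frac1n\sum_i\delta_{(t_i,V_i)}.$$
Let $\nu_n^*$ be the part of $\nu_n$ formed by the misses in the block. Let $\bar\nu_n$ be $\nu_n$ with each point mass at $V_i$ replaced by the conditional law of $V_i$ given the past.

*Step 2: choosing an outcome.* Each dimension consists of independent uniform variables. By the law of large numbers on a grid and monotonicity, each $\nu_{n,j}$ converges in probability to Lebesgue measure, uniformly over rectangles. For a fixed rectangle, $\nu_n-\bar\nu_n$ is a sum of martingale differences with variance at most $(T+1)/n$.

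The total mass of $\nu_n^*$ is at most $T$, so discarding events of vanishing probability changes its expectation by $o(1)$. By a diagonal argument, we can choose one outcome for each $n$ such that:

- the mass of $\nu_n^*$ is at least $T\,\mathrm{Err}(\mathcal C)-o(1)$;
- every $\nu_{n,j}$ converges to Lebesgue measure uniformly over rectangles;
- $\nu_n-\bar\nu_n\to0$ on every rectangle with rational corners.

The second property gives $\hat V_s-V_s\to0$, uniformly over all windows in the block and all $s$.

*Step 3: passing to the limit.* Along a subsequence, $\nu_n\to\nu$ and $\nu_n^*\to\nu^*\le\nu$ weakly. We have $\nu_n\le\sum_j\nu_{n,j}$, and $\nu_n(I\times[0,v])\ge\nu_{n,1}(I\times[0,v])$ for every interval $I$. Hence $\nu$ has a density $b\le m$, which can be chosen with $\int_0^vb(t,v')\,dv'\ge v$ for all $t,v$. Then $g(t,u)=b(t,\epsilon u)$ is a schedule.

Every point $(t,v)$ in the support of $\nu^*$ is a limit of misses. Since $\nu$ has a density, the left side of (1) converges along these misses to
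$$\int_0^1\phi(x)\int_0^vb(t-x,v')\,dv'\,dx.$$
This limit is at least $v$ and at most $\epsilon$. Thus $v\le\epsilon$ and $L(t,v/\epsilon)\le1$. Together with $\nu^*\le\nu$, this proves (2).

*Step 4: the subclasses.* For $\mathcal M_{\rm con}$, the function $v\mapsto\bar\nu_n(I\times[0,v])$ is concave. The same then holds for $\nu$ and every rational interval $I$. Lebesgue differentiation gives concavity of $G(t,\cdot)$ for almost all $t$, and we set $g(t,\cdot)=1$ at the remaining times. For $\mathcal M_r$, pass to a subsequence on which the boundedly many rescaled changepoints converge. Within a regime, $\bar\nu_n$ is the product of a uniform measure on the time grid and a law of the level. Hence $\nu$ is a product with Lebesgue measure in time on each limiting regime. ■

For the converse, a family $(C_t)$ of copulas, viewed as laws of $\mathbf U$, defines a schedule by $\epsilon G(t,u)=C_t(\min_jU_j\le\epsilon u)$.

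**Lemma 6** *Let $(C_t)$ be a measurable family with period $P$, and let each $G(\cdot,u)$ be piecewise continuous. There are phases $\omega_n$ such that independent instances $\mathbf U^{(i)}\sim C_{\omega_n+i/n}$ have long-run error rate at least*
$$\frac\epsilon P\int_0^P\!\!\int_0^1g(t,u)\mathbf 1\{L(t,u)<1\}\,du\,dt-o(1)\qquad(n\to\infty).$$

**Proof** Draw the phase uniformly from $[0,P)$. The miss probability $e_n$ is then the same at all steps. Condition on the phase $t$ of the test step and on $V_i=\epsilon u$, where $L(t,u)<1$. Since $L(t,1)\ge1$, we can choose $u'\in(u,1)$ with $L(t,u')<1$.

By Chebyshev's inequality and convergence of Riemann sums, $\sum_{h\ge1}\tilde w_h\mathbf 1\{V_{i-h}\le\epsilon u'\}\to\epsilon L(t,u')<\epsilon$ in probability. By the Glivenko–Cantelli theorem, $\max_s|\hat V_s-V_s|\to0$ in probability. Hence (1) holds with conditional probability tending to one, and Fatou's lemma bounds $\liminf e_n$ from below by the stated integral. By the reverse Fatou lemma in $N$, some fixed phase has long-run error rate at least $e_n$. ■

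## Appendix B. Upper Bounds

Fix a schedule from Lemma 5, and let $\mu$ be the measure with density $a$ on $[0,T]\times[0,1]$. The *mass* of a time interval $I$ is $\mu(I\times[0,1])$. By (2), it suffices to bound the mass per unit time as $T\to\infty$. Unless stated otherwise, $1/\theta\ge4$ is an integer and $\kappa=1/\phi(1-\theta)$. Note that $\theta\phi(\theta)\le1$.

For a time interval $I$, let $\ell(I)$ be the smallest $\ell$ with $\mu(I\times[0,\ell])=2\kappa$, or $1$ if there is none. Put
$$J(I)=\big(\ell(I),\ \sup_{t\in I}u(t)\big],$$
which may be empty.

**Lemma 7** *At most $2\kappa$ of the mass of $I$ lies at levels outside $J(I)$. If $I$ precedes $I'$ and both lie in an interval of length $1-\theta$, then $J(I')\subseteq[0,\ell(I)]$. In particular, $J(I')$ lies below $J(I)$.*

**Proof** The first claim follows from the definition. The second is trivial if $\ell(I)=1$. Otherwise, every $t\in I'$ satisfies $L(t,\ell(I))\ge\phi(1-\theta)\cdot2\kappa=2$, so $u(t)<\ell(I)$. ■

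### B.1. Arbitrary Dependence

*Step 1: an energy inequality.* Let $\psi(u)=1-u\int_\theta^1\phi$, which is positive and non-increasing on $[0,1]$. We claim that for every time interval $I$ with $|I|\le\theta$ and every level interval $J$,
$$\mu(I\times J)^2\le\frac{2m|I|}{\phi(\theta)}\int_J\psi(v)\,dv.\tag{3}$$

For $t\in I$, let $f(t,v)=\int_{\inf I}^ta(s,v)\,ds$. Split the load at lag $\theta$, and use $G(s,u)\ge u$ for the larger lags. This gives
$$1\ge L(t,u(t))\ge\phi(\theta)\int_0^{u(t)}f(t,v)\,dv+u(t)\int_\theta^1\phi,$$
that is, $\int_0^{u(t)}f(t,v)\,dv\le\psi(u(t))/\phi(\theta)$. The function $a(t,\cdot)$ is at most $m$ and vanishes above $u(t)$. Therefore
$$\int_J\frac{a(t,v)f(t,v)}{\psi(v)}\,dv\le\frac m{\psi(u(t))}\int_0^{u(t)}f(t,v)\,dv\le\frac m{\phi(\theta)}.$$
Now $af=\partial_t(f^2/2)$. Integrating over $t\in I$ yields $\int_JF^2/\psi\le2m|I|/\phi(\theta)$, where $F(v)=\int_Ia(t,v)\,dt$. The Cauchy–Schwarz inequality gives (3).

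For constant weights, the same argument applies with $\theta=1$ and $\psi=1$. Every unit interval then has mass at most $\sqrt{2m}$, which proves the last claim of Theorem 1.

*Step 2: runs.* Fix $S>2\kappa$. Cut $[0,T]$ into consecutive intervals of mass $S$ and a remainder of smaller mass. Call an interval of mass $S$ *short* if its length is at most $\theta$. At most $T/\theta$ of them are not short.

List the short intervals in temporal order, and start a new *run* whenever the gap between two successive ones exceeds $1-3\theta$. Let $R$ be the number of runs and $\tau$ the total length of the short intervals. Then $\tau+(R-1)(1-3\theta)\le T$, so the inequality of arithmetic and geometric means gives
$$\tau R\le\frac{(T+1)^2}{4(1-3\theta)}.\tag{4}$$

Successive short intervals in a run lie in an interval of length $1-\theta$. Their ranges $J(I)$ are non-empty because $S>2\kappa$, and they descend by Lemma 7. The ranges within a run are therefore pairwise disjoint, and
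$$\sum_{I\text{ in the run}}\int_{J(I)}\psi\le\int_0^1\psi\le\frac{1+\theta\phi(0)}2.\tag{5}$$

*Step 3: summing.* Each short interval satisfies $\mu(I\times J(I))\ge S-2\kappa$. If there are $Q$ of them, then (3), the Cauchy–Schwarz inequality, (5) and (4) give
$$Q(S-2\kappa)\le\sqrt{\frac{m\tau R(1+\theta\phi(0))}{\phi(\theta)}}\le\frac{T+1}2\sqrt{\frac{m(1+\theta\phi(0))}{(1-3\theta)\phi(\theta)}}.$$
The total mass is at most $S(Q+T/\theta+1)$. Letting $T\to\infty$,
$$\frac{\mathrm{Err}(\mathcal M)}\epsilon\le\frac S\theta+\frac S{2(S-2\kappa)}\sqrt{\frac{m(1+\theta\phi(0))}{(1-3\theta)\phi(\theta)}}.$$
Divide by $\sqrt m$, and let $m\to\infty$, $S\to\infty$ and $\theta\to0$ in this order. This proves the upper bound of Theorem 1. ■

### B.2. Gaussian Copulas

The following fact is known from work on Gaussian maxima (Chernozhukov et al., 2015). We include its short proof.

**Lemma 8** *Under a Gaussian copula, $\min_jU_j$ has a concave distribution function.*

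**Proof** Write $U_j=1-\Phi(Z_j)$, where the $Z_j$ are jointly normal with mean zero, unit variances and correlations $\varrho_{jl}$. If the correlation matrix is non-singular, the density of the minimum at $1-\Phi(z)$ is
$$\sum_j\mathsf P(Z_l\le z\ \forall l\ne j\mid Z_j=z)=\sum_j\mathsf P\big(Z_l-\varrho_{jl}Z_j\le(1-\varrho_{jl})z\ \ \forall l\ne j\big).$$
This is non-decreasing in $z$, so the density is non-increasing. The singular case follows by a limit. ■

We now prove the upper bounds of Theorem 2. Concavity gives $g(t,v)\le G(t,v)/v$ almost everywhere. Fix $I$ with $|I|\le\theta$ and a level $v$, and let $t^*$ be the supremum of the times $t\in I$ with $u(t)\ge v$. If there are no such times, $a(\cdot,v)$ vanishes on $I$. Otherwise, continuity gives $L(t^*,v)\le1$, and hence, for almost every $v$,
$$\int_Ia(t,v)\,dt\le\frac1v\int_{\inf I}^{t^*}G(t,v)\,dt\le\frac1{v\,\phi(\theta)}.$$
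The left side is also at most $m\theta\le m/\phi(\theta)$. Therefore
$$\mu(I\times J)\le\frac1{\phi(\theta)}\int_J\min\{m,1/v\}\,dv,\qquad\int_0^1\min\{m,1/v\}\,dv=1+\ln m.\tag{6}$$
For constant weights, (6) holds with $\theta=1$, which gives $\mathrm{Err}(\mathcal M_{\rm con})\le\epsilon(1+\ln m)$.

For a general profile, cut an interval of length at most $1-\theta$ into fewer than $1/\theta$ pieces of length at most $\theta$. Their ranges $J(I)$ are disjoint by Lemma 7. By (6), the whole interval has mass at most $2\kappa/\theta+(1+\ln m)/\phi(\theta)$. Thus
$$\frac{\mathrm{Err}(\mathcal M_{\rm con})}\epsilon\le\frac1{1-\theta}\Big(\frac{2\kappa}\theta+\frac{1+\ln m}{\phi(\theta)}\Big).$$
Divide by $\ln m$, and let $m\to\infty$ and then $\theta\to0$. ■

### B.3. Changepoints

The changepoints cut $[0,T]$ into at most $rT+2$ pieces, on each of which $G$ does not depend on $t$. At time $x$ after the start of a piece, $L(t,u(t))\le1$ therefore implies
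$$\int_0^1a(t,u)\,du=G(t,u(t))\le\frac1{\phi(\theta)\min\{x,\theta\}}.\tag{7}$$
Let $I_k$ consist of the first $\theta/r$ time units of piece $k$, or of the whole piece if it is shorter. Put $J_k=J(I_k)$. By (7), the mass outside the intervals $I_k$ is at most $rT/(\theta\phi(\theta))$. By Lemma 7 and (7), the mass of $I_k$ is at most
$$2\kappa+\int_0^{\theta/r}\min\Big\{m|J_k|,\frac1{\phi(\theta)x}\Big\}dx\le2\kappa+\frac{1+\ln(1+m|J_k|/r)}{\phi(\theta)}.$$
The tangent to $z\mapsto\ln(1+z)$ at $m/r^2$ gives
$$\ln(1+m|J_k|/r)\le\ln(1+m/r^2)+r|J_k|.$$
Intervals $I_k$ that start in the same half unit of time lie in an interval of length $1/2+\theta\le1-\theta$. Their ranges are disjoint by Lemma 7, so $\sum_k|J_k|\le2T$. Summing and letting $T\to\infty$,
$$\frac{\mathrm{Err}(\mathcal M_r)}{\epsilon r}\le\frac{\ln(1+m/r^2)+3+1/\theta}{\phi(\theta)}+2\kappa.$$
Divide by $\ln(m/r^2)$, and let $m/r^2\to\infty$ and then $\theta\to0$. This proves the upper bound of Theorem 3. ■

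## Appendix C. Lower Bounds

The comonotone copula, under which all $U_j$ are equal, has $G(u)=u$. We modify it by a shuffle in the sense of Mikusiński et al. (1992). Let $c\ge0$ and $d>0$ satisfy $c+d\le1$ and $\epsilon(c+md)\le1$. Draw $Z$ uniformly from $[0,1]$. If $Z\in[\epsilon c,\epsilon(c+md))$, set
$$U_j=\epsilon c+\big((Z-\epsilon c+j\epsilon d)\bmod m\epsilon d\big),\qquad j=1,\dots,m.$$
Otherwise set $U_j=Z$ for all $j$. Each $U_j$ is uniform. In the first case, exactly one coordinate falls in $[\epsilon c,\epsilon(c+d))$, and it is the minimum. We call this the copula with *band* $[c,c+d]$. It satisfies
$$g=m\text{ on the band},\qquad G(u)\le u+m\,\big|[c,c+d]\cap[0,u]\big|.\tag{8}$$

### C.1. Arbitrary Dependence

Let $d=(m\phi(0))^{-1/2}$, and use period $2$. For $0\le t\le(1-d)^2$, take the band $[1-\sqrt t-d,\ 1-\sqrt t]$, which is admissible because $\epsilon(1+\sqrt m)\le1$. For the rest of the period, take the comonotone copula.

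Fix $0<t\le(1-d)^2$ and $u<1-\sqrt t$. The bands of the previous period have left the window. For $0\le s\le t$, the part of the band at time $s$ that lies below $u$ has length at most
$$\big(d-(\sqrt t-\sqrt s)\big)^+\le\Big(d-\frac{t-s}{2\sqrt t}\Big)^+.$$
The integral of the right side over $s\le t$ is $d^2\sqrt t$. By (8),
$$L(t,u)\le u+\phi(0)md^2\sqrt t=u+\sqrt t<1.$$
The whole interior of the current band therefore counts in Lemma 6, and
$$\frac{\mathrm{Err}(\mathcal M)}\epsilon\ge\frac{md(1-d)^2}2\ge\frac12\sqrt{\frac m{\phi(0)}}-\frac1{\phi(0)}.$$
Since $\phi(0)\ge1$, this completes the proof of Theorem 1. ■

**Remark 9** *Two coordinates of a band copula differ by a rotation of an interval of length $\Delta=m\epsilon d$ through some fraction $p$ of its length. Hence $\mathsf E(U_j-U_l)^2=p(1-p)\Delta^3$, and their Spearman correlation $1-6\,\mathsf E(U_j-U_l)^2$ is at least $1-\frac32\Delta^3$. The example of Section 5 has $\Delta=1/2$.*

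### C.2. Gaussian Copulas

Fix $\theta\in(0,1)$, and use period $1+\theta$. Let $k(t)=\lceil m^{t/\theta}\rceil$ for $0\le t\le\theta$, and $k(t)=1$ for the rest of the period. Divide the coordinates into $k=k(t)$ non-empty groups, equal within groups and independent across groups. This is a Gaussian copula with $\epsilon G(t,u)=1-(1-\epsilon u)^k$, so
$$ku(1-\epsilon ku/2)\le G(t,u)\le ku.$$
For $t\in[\theta^2,\theta]$, we have
$$L(t,u)\le u\Big(1+\phi(0)\int_0^t(k(s)-1)\,ds\Big)\le u\Big(1+\frac{\theta\phi(0)k(t)}{\ln m}\Big)=:\frac u{u^*}.$$
Thus $L(t,u)<1$ for $u<u^*$. Since $k(t)\ge m^\theta$, we have $k(t)u^*=(1-o(1))\ln m/(\theta\phi(0))$, uniformly in these $t$. If $\epsilon\ln m\to0$, then $G(t,u^*)$ has the same asymptotic value. Lemma 6 gives
$$\frac{\mathrm{Err}(\mathcal M_{\rm con})}\epsilon\ge(1-o(1))\,\frac{1-\theta}{1+\theta}\,\frac{\ln m}{\phi(0)}.$$
Letting $\theta\to0$ completes the proof of Theorem 2. ■

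### C.3. Changepoints

Fix $\theta\in(0,1)$. Let $H=\lceil r/\theta\rceil$ and $d=\theta/H\ge\theta^2/(2r)$. A period consists of $H$ regimes of length $1/r$, followed by a comonotone regime of length one. Regime $k=1,\dots,H$ has the band $[(H-k)d,(H-k+1)d]$, which is admissible because $m\epsilon\le1$. The resulting laws belong to $\mathcal M_r$.

Consider time $x$ into regime $k$ and the level $u=(H-k)d+y$, where $0<y<d$. All earlier bands in the window lie above $u$, so (8) gives $L<\theta+\phi(0)myx$. Put $\gamma=(1-\theta)/\phi(0)\le1$. Then $L<1$ whenever $my\le\gamma/x$. Each of the $H$ regimes thus contributes at least
$$\int_0^{1/r}\min\{md,\gamma/x\}\,dx\ge\gamma\ln\frac{md}r\ge\gamma\Big(\ln\frac m{r^2}+\ln\frac{\theta^2}2\Big)$$
to the integral in Lemma 6. There are $H/(H/r+1)\ge r/(1+\theta)$ such regimes per unit time. Letting $m/r^2\to\infty$ and then $\theta\to0$ completes the proof of Theorem 3. ■

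## Appendix D. Proof of Theorem 4

*Part (i)* holds because $\hat v_{\rm G}\le\hat v$.

*Part (ii).* Define
$$\hat F(v)=\sum_{h=1}^n\tilde w_h\mathbf 1\{\hat V_{i-h}<v\},\qquad\bar F(v)=\sum_{h=1}^n\tilde w_h\,\mathsf P\big(V_{i-h}\le v\mid\mathbf U^{(l)},\,l<i-h\big),$$
and let $F$ be $\hat F$ with $V$ in place of $\hat V$. The function $\bar F$ is concave, with $\bar F(0)=0$ and $\bar F(1)=1-\tilde w_0$.

We first show that $\zeta=\sup_v|\hat F(v)-\bar F(v)|\to0$ in probability. For fixed $v$, the difference $F(v)-\bar F(v)$ is a sum of martingale differences with variance at most $\sum_h\tilde w_h^2\to0$. The increment of $F$ over an interval is at most the sum of the corresponding increments for the $m$ uniform sequences. It is therefore at most $m$ times the length of the interval, up to a uniform error that vanishes in probability. Monotonicity and a finite grid give $\sup|F-\bar F|\to0$. The same increment bound and $\max_s|\hat V_s-V_s|\to0$ give $\sup|\hat F-F|\to0$. All these estimates are uniform in the law and the step.

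Suppose that $\hat v_{\rm G}=v_k<\hat v$. Band $k$ is crowded, so concavity gives
$$\delta\epsilon-2\zeta\le\bar F((1+\delta)v_k)-\bar F(v_k)\le\delta\bar F(v_k).$$
The definition of the weighted quantile gives $\hat F(\hat v)\le\epsilon$, so $\bar F(\hat v)\le\epsilon+\zeta$. By concavity, the average slope of $\bar F$ on $[v_k,\hat v]$ is at least $\bar F(1)-\bar F(\hat v)$. Hence
$$(\hat v-v_k)(1-\tilde w_0-\epsilon-\zeta)\le\bar F(\hat v)-\bar F(v_k)\le(1+2/\delta)\zeta,$$
which proves (ii).

*Part (iii).* Put $u_k=v_k/\epsilon$. A miss of Algorithm 1 satisfies (1). If its rescaled maximum rank lies in band $k$, then that band is not crowded. In Step 3 of the proof of Lemma 5, the weight of band $k$ converges to $\epsilon(L(t,u_{k-1})-L(t,u_k))$, and the band boundaries carry no limiting mass. Consequently, (2) holds for $\mathrm{Err}_{\rm G}(\mathcal M)$ with $a(t,\cdot)$ set to zero on each band $(u_k,u_{k-1})$ that violates
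$$L(t,u_{k-1})-L(t,u_k)\le\delta.\tag{9}$$
Let $\mu$ have this smaller density. Lemma 7 holds for it with the same proof.

Let $|I|\le\theta$, and let $t^*$ be the supremum of the times in $I$ at which (9) holds. If there are none, band $k$ has no mass during $I$. Otherwise (9) holds at $t^*$ by continuity, and
$$\mu\big(I\times(u_k,u_{k-1})\big)\le\int_{\inf I}^{t^*}\big(G(t,u_{k-1})-G(t,u_k)\big)\,dt\le\frac\delta{\phi(\theta)}.\tag{10}$$
The levels below $u_K\le1/m$ carry mass at most one per unit time. Also, $\delta K\le\delta+(1+\delta)\ln m$, because $\ln(1+\delta)\ge\delta/(1+\delta)$.

For constant weights, (10) holds with $\theta=1$. Each unit interval then has mass at most $1+\delta K\le(1+\delta)(1+\ln m)$.

For a general profile, cut an interval of length at most $1-\theta$ into fewer than $1/\theta$ pieces of length at most $\theta$. Their ranges $J(I)$ are disjoint intervals by Lemma 7, and so are the $K$ bands. At most $K+1/\theta$ pairs of a range and a band can therefore intersect. By (10), the whole interval has mass at most
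$$1+\frac{2\kappa}\theta+\frac{\delta(K+1/\theta)}{\phi(\theta)}.$$
Divide by $(1-\theta)\ln m$, and let $m\to\infty$ and then $\theta\to0$. This proves (iii). ■
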